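\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{ex}[theo]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ub}{\bar u}
\newcommand{\loc}{\mathrm{loc}}

\title{\textbf{Interface identification from noisy data without perimeter regularization
in a class of nonlocal models of order $s>1/2$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract.}
Least squares problems for the interface between two materials are usually regularized by the
perimeter, because minimizing sequences may form microstructure. We prove for a class of nonlocal
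models that noise in the data prevents this, so that an optimal interface exists among measurable
sets without any regularization. The kernels are singular of order $s\in(1/2,1)$ in dimension
$d\ge2$, with $s<3/4$ if $d=2$ and the truncation is sharp. Their coefficients are piecewise
constant and satisfy an inequality which holds whenever the inter-material coefficient is at least
the geometric mean and less than the arithmetic mean of the other two. For the geometric mean and
a nondegenerate piecewise constant forcing, existence holds for a dense $G_\delta$ set of
measurements in $L^2$, and almost surely under fractional Brownian noise of small Hurst index. For
the other coefficients, the same holds if the forcing, which has a constant jump across the
interface, is perturbed as well. Without noise a solution need not exist.\par}

\section{Introduction}

In a nonlocal diffusion model for two materials, the kernel depends on the materials found at both
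ends of a bond. Schulz, Schuster and Vollmann \cite{SSV} proposed to recover the interface in such
a model by minimizing the $L^2$ distance between the state and a measurement. They derived the
shape derivative and solved the problem numerically. As a safeguard against ill-posedness they
added a multiple of the perimeter to the objective, and this term is kept in the second order
method of \cite{SS}. This leaves a basic question open: does the identification problem itself
have a solution?

For partial differential equations the answer is negative in general, as Murat's counterexamples
show \cite{Murat}. The two materials mix on ever finer scales, and one has to pass to composites
\cite{Allaire}. For nonlocal equations there are existence results when the coefficient may take
intermediate values \cite{AM,DG,EB}. The closest one is due to Evgrafov and Bellido \cite{EB}, who
couple the two ends of a bond by the geometric mean and allow general objectives. Their minimizers
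are densities with values in an interval, and a density does not define an interface. We are not
aware of an existence theorem among sets for the unregularized tracking problem. Some assumption
on the data is necessary, as Example \ref{ex:non} shows.

In this paper we show that noise is such an assumption. We consider truncated kernels
$\sigma_{ij}|x-y|^{-d-2s}$ with $d\ge2$ and $1/2<s<1$, where $s<3/4$ if $d=2$ and the truncation
is sharp. The constants $\sigma_{ij}$ have to satisfy an explicit inequality, which holds if
$\sqrt{\sigma_{11}\sigma_{22}}\le\sigma_{12}<\frac12(\sigma_{11}+\sigma_{22})$. The measurement is
assumed to be rough at almost every point, like a fractional Brownian field of small Hurst index.
The forcing terms $f_1,f_2$ of the two materials may be constants if
$\sigma_{12}=\sqrt{\sigma_{11}\sigma_{22}}$ and $\sqrt{\sigma_{22}}f_1\ne\sqrt{\sigma_{11}}f_2$.
Otherwise they have to differ by a constant and to be rough as well, of a slightly higher order.
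Under these assumptions \emph{every local minimizer among densities is the indicator of a set}
(Theorem \ref{th:main}). It follows that for generic data the problem is solvable, minimizing
sequences of sets are precompact in $L^1$, and regularized solutions accumulate only at solutions
when the weight of the perimeter tends to zero (Theorem \ref{th:generic}).

The proof examines a typical point at which a minimizing density lies strictly between $0$ and $1$.
The second variation shows that the state and the adjoint state cannot both have a nonzero slope
there. As the problem is not self-adjoint, one of them could still have one, and we exclude this
by the third variation. When both are flat, the mixture is stable under small-scale perturbations.
We then use the sign in the first order condition to obtain an energy estimate, which shows that
the two states are too flat to carry the noise. Several tools come from elsewhere. Oscillating
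perturbations in second order conditions were used to prove bang-bang properties by Mazari, Nadin
and Privat \cite{MNP}. The combination of blow-up and a Liouville theorem follows Serra
\cite{Serra}. The passage from $O$ to $o$ at density points goes back to Calder\'on and Zygmund
\cite{CZ}. Generic targets were considered by Tartar \cite{Tartar} for the tracking of gradients
in the local problem.

The paper is organized as follows. Section \ref{sec:problem} states the problem. Section
\ref{sec:basic} introduces rough data, the relaxed problem and the blow-up. Section \ref{sec:main}
contains the main theorem and its proof. Section \ref{sec:generic} treats random and generic data.

\section{Problem formulation}\label{sec:problem}

Let $\Omega\subset\R^d$, $d\ge2$, be open and bounded, and let $s\in(1/2,1)$. We set
\[
K_0(z):=|z|^{-d-2s},\qquad K:=\varrho K_0,\qquad K_1:=K_0-K .
\]
Here $\varrho$ is either the indicator of a ball $B_\delta$ (\emph{sharp truncation}), or a radial
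function in $C_c^\infty(\R^d;[0,1])$ which equals $1$ near the origin (\emph{smooth truncation}).

Material 1 occupies a measurable set $\Omega_1\subset\Omega$. Material 2 occupies its complement,
including the interaction domain. A bond between materials $i$ and $j$ has the kernel
$\sigma_{ij}K(x-y)$, with positive constants $\sigma_{11}$, $\sigma_{22}$ and
$\sigma_{12}=\sigma_{21}$. For $\alpha,\alpha'\in[0,1]$ we define
\begin{gather*}
\kappa:=\sigma_{11}-2\sigma_{12}+\sigma_{22},\qquad b(\alpha):=\sigma_{12}-\sigma_{22}+\kappa\alpha,\\
\sigma(\alpha,\alpha'):=\sigma_{22}+(\sigma_{12}-\sigma_{22})(\alpha+\alpha')+\kappa\alpha\alpha'.
\end{gather*}
The function $\sigma$ is the bilinear interpolant of the $\sigma_{ij}$. Hence
$\sigma\ge\min\sigma_{ij}>0$ and
\begin{equation}\label{eq:affine}
\sigma(\alpha,\alpha')=\sigma(\alpha_0,\alpha')+(\alpha-\alpha_0)\,b(\alpha').
\end{equation}
Let $\Theta$ be the set of measurable $\theta\colon\R^d\to[0,1]$ which vanish outside $\Omega$, and
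let $\V$ be the space of functions in $H^s(\R^d)$ which vanish a.e.\ outside $\Omega$. With
$\D w(x,y):=w(x)-w(y)$, the nonlocal bilinear form is
\[
A_\theta(w,\varphi):=\frac12\iint\sigma(\theta(x),\theta(y))\,\D w\,\D\varphi\,K(x-y)\,dy\,dx .
\]
It is bounded and coercive on $\V$, uniformly in $\theta\in\Theta$; see \cite{DGLZ}. The forcing
term in material $i$ is $f_i\in L^2(\Omega)$. Throughout we assume that $m:=f_1-f_2$ is a constant,
possibly zero, and we write $f:=f_2$. The \emph{state} $u_\theta\in\V$ solves
\begin{equation}\label{eq:state}
A_\theta(u_\theta,\varphi)=\int_\Omega(f+m\theta)\varphi\,dx\quad\text{for all }\varphi\in\V .
\end{equation}
For bounded right-hand sides, Stampacchia's truncation argument bounds the $L^\infty$ norm of the
solution by a constant times that of the right-hand side.

Given a measurement $\ub\in L^2(\Omega)$, we put
$J(\theta):=\frac12\|u_\theta-\ub\|_{L^2(\Omega)}^2$. The problem of \cite{SSV}, without the
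perimeter term and posed over all measurable sets, reads
\begin{framed}
\begin{equation}\label{eq:P}
\min\ \{J(\chi_{\Omega_1}) : \Omega_1\subset\Omega\text{ measurable}\}.
\end{equation}
\end{framed}

\section{Basic concepts}\label{sec:basic}

\subsection{Notations and definitions}

We write $(w)_{x,r}$ for the mean of $w$ on $B_r(x)$ and
\[
O_w(x,r):=\Big(\frac1{|B_r|}\int_{B_r(x)}|w-(w)_{x,r}|^2\Big)^{1/2},\qquad
[w]_B^2:=\iint_{B\times B}(\D w)^2K_0(x-y)\,dy\,dx .
\]
The space $\dot H^s$ is the completion of $C_c^\infty(\R^d)$ in $[\,\cdot\,]:=[\,\cdot\,]_{\R^d}$.
It embeds into $L^{2d/(d-2s)}$. In double integrals, kernels are evaluated at $x-y$.

A \emph{gauge of index $a$} is a continuous function $\Phi\colon(0,r_0]\to(0,\infty)$ such that
$\Phi(\lambda r)/\Phi(r)\to\lambda^a$ as $r\to0$, for all $\lambda>0$. The convergence is then
locally uniform in $\lambda$, and for every $\eta>0$ we have Potter's bounds \cite[Section 1.5]{BGT}
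\begin{equation}\label{eq:potter}
C_\eta^{-1}\rho^{a-\eta}\le\Phi(\rho r)/\Phi(r)\le C_\eta\rho^{a+\eta}\qquad(1\le\rho\le r_0/r).
\end{equation}
The basic example is $r^a$. Logarithmic corrections are needed only for Gaussian noise.

\begin{defi}
A function $g\in L^\infty(\Omega)$ is \emph{rough of order $\tau\in(0,1)$} if there is a gauge
$\omega$ of index $\tau$ with the following property. For a.e.\ $x\in\Omega$ we have
$O_g(x,r)=O(\omega(r))$ as $r\to0$, but the functions
\[
\big(g(x+r\,\cdot)-(g)_{x,r}\big)/\omega(r)
\]
do not tend to zero in the sense of distributions.
\end{defi}

By \eqref{eq:potter} these functions are bounded in $L^2_\loc(\R^d)$. Roughness is preserved if we
add a bounded function $w$ with $O_w(x,r)=o(\omega(r))$ for a.e.\ $x$. We need two elementary facts
about gauges.

\begin{lem}\label{lem:density}
Let $w\in L^2(\R^d)$ and let $\Phi$ be a gauge of index $a>1$. At almost every point $x$ at which
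$O_w(x,r)=O(\Phi(r))$, we have $O_w(x,r)=o(\Phi(r))$.
\end{lem}
\begin{proof}
It suffices to consider a density point $x$ of one of the closed sets
$E_j=\{y:O_w(y,\cdot)\le j\Phi\}$. Fix $\lambda\in(0,1)$. For small $r$, every ball
$B_{\lambda r}(y)$ with $y\in B_r(x)$ meets $E_j$, so that $O_w(y,2\lambda r)\le C\Phi(3\lambda r)$.
Let $\tilde w$ be the mollification of $w$ at scale $\lambda r$. On $B_r(x)$ we get
$|\nabla\tilde w|\le C\Phi(3\lambda r)/(\lambda r)$, and the quadratic mean of $w-\tilde w$ is at
most $C\Phi(3\lambda r)$. Hence $\limsup_{r\to0}O_w(x,r)/\Phi(r)\le C\lambda^{a-1}$ with $C$
independent of $\lambda$. Now let $\lambda\to0$.
\end{proof}

Let $M\colon(0,r_0]\to[0,\infty)$ be continuous, let $\Phi$ be a gauge and put $P=M/\Phi$. We call
$r_n\to0$ a \emph{record sequence} for $(M,\Phi)$ if $P(r_n)\to\infty$ and $P\le2P(r_n)$ on
$[r_n,r_0]$ for large $n$.

\begin{lem}\label{lem:record}
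Let $\Phi$ have index $a>a'$. Suppose that for every record sequence and all
$\lambda_n\in[\frac12,1]$,
\begin{equation}\label{eq:record}
\liminf_{n\to\infty}\frac{M(\lambda_nr_n)}{\lambda_n^{a'}M(r_n)}\ge1 .
\end{equation}
If $M/\Phi$ is unbounded, then every sequence $r_n\to0$ is a record sequence, and for each
$\eta>0$ we have $M(r)\ge r^{a'+\eta}$ for all small $r$.
\end{lem}
\begin{proof}
Let $r_n\to0$ and let $\rho_n$ maximize $P$ on $[r_n,r_0]$. Then $(\rho_n)$ is a record sequence,
so that $\liminf\lambda_n^{a-a'}P(\lambda_n\rho_n)/P(\rho_n)\ge1$. The choice $\lambda_n=\frac12$
gives $P(\rho_n/2)>P(\rho_n)$, and hence $r_n>\rho_n/2$, for large $n$. The choice
$\lambda_n=r_n/\rho_n$ then gives $P(r_n)/P(\rho_n)\to1$. Thus $(r_n)$ is a record sequence.
Consequently $M(r/2)\ge2^{-a'-\eta/2}M(r)>0$ for all small $r$, and iteration gives the lower bound.
\end{proof}

\subsection{Relaxation and optimality condition}

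The next lemma shows that the minimization of $J$ over $\Theta$ is the relaxation of \eqref{eq:P}.
It is essentially known \cite{AM,EB}.

\begin{lem}\label{lem:relax}
The value $J(\theta)$ is jointly sequentially continuous with respect to weak-$*$ convergence of
$\theta\in\Theta$ and $L^2$ convergence of $(f,\ub)$. In particular $J$ attains its minimum on
$\Theta$. This minimum equals the infimum in \eqref{eq:P}, also if only sets of finite perimeter
are admitted.
\end{lem}
\begin{proof}
Let $\theta_n\overset{*}{\rightharpoonup}\theta$. Then
$\sigma(\theta_n(x),\theta_n(y))\overset{*}{\rightharpoonup}\sigma(\theta(x),\theta(y))$. A
subsequence of the states $u_n$ converges weakly in $\V$ and strongly in $L^2$. So we can pass to
the limit in the part of $A_{\theta_n}(u_n,\varphi)$ where $|x-y|>\varepsilon$. The remaining part
is uniformly small by the Cauchy--Schwarz inequality. Hence the limit is $u_\theta$. Finally,
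$\Theta$ is weak-$*$ compact, and indicators of finite unions of cubes are dense in it.
\end{proof}

Fix $\theta\in\Theta$ and write $u=u_\theta$. The \emph{adjoint state} $v\in\V$ solves
$A_\theta(v,\varphi)=\int_\Omega(u-\ub)\varphi$. Both $w=u$ and $w=v$ satisfy an equation of the form
\begin{equation}\label{eq:w}
A_\theta(w,\varphi)=\int_\Omega(g_w+m_w\theta)\varphi\,dx\quad\text{for all }\varphi\in\V,
\end{equation}
with $(g_u,m_u)=(f,m)$ and $(g_v,m_v)=(u-\ub,0)$. For $\theta+h\in\Theta$ we define
\begin{align*}
\ell_h^w(\varphi)&:=(A_{\theta+h}-A_\theta)(w,\varphi)-m_w\!\int h\varphi
=\iint h(x)\big(b(\theta(y))+\tfrac\kappa2h(y)\big)\D w\,\D\varphi\,K-m_w\!\int h\varphi,\\
\psi(x)&:=\int b(\theta(y))\,\D u\,\D v\,K(x-y)\,dy-m\,v(x).
\end{align*}
The difference $\hat u=u_{\theta+h}-u$ solves $A_{\theta+h}(\hat u,\cdot)=-\ell^u_h$. Since
$\int_\Omega(u-\ub)\hat u=A_\theta(\hat u,v)=-\ell_h^u(v)-\ell_h^v(\hat u)$, we obtain the exact
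expansion
\begin{equation}\label{eq:expand}
J(\theta+h)-J(\theta)=-\int h\psi-\frac\kappa2\iint h(x)h(y)\D u\,\D v\,K-\ell_h^v(\hat u)
+\frac12\|\hat u\|_{L^2}^2 .
\end{equation}
We call $\theta$ a \emph{local minimizer} if it minimizes $J$ on the intersection of $\Theta$ with
an $L^\infty$ neighborhood of $\theta$. The last three terms in \eqref{eq:expand} are
$O(\|h\|_\infty^2)$. Hence a local minimizer satisfies, a.e.\ in $\Omega$,
\begin{equation}\label{eq:first}
(\theta-\alpha)\psi\ge0\ \text{ for all }\alpha\in[0,1],\qquad\text{and so}\qquad
\psi=0\ \text{ on }\{0<\theta<1\}.
\end{equation}

\subsection{Blow-up at a Lebesgue point}\label{sec:blowup}

Let $x_0\in\Omega$ be a Lebesgue point of $\theta\in\Theta$, with value $\theta_0$. We translate
$x_0$ to the origin and omit it from $O_w$ and $(w)_r$. Let $w\in\V$ solve \eqref{eq:w} with some
$g_w\in L^\infty(\Omega)$ and $m_w\in\R$. We define
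\[
G_w(r):=\int_{|y|>r}b(\theta(y))\big((w)_r-w(y)\big)K(y)\,dy-m_w,\qquad
M_w(r):=O_w(r)+r^{2s}|G_w(r)| .
\]
The number $G_w(r)$ measures how the equation at the origin reacts to an exchange of the materials
there, if only bonds longer than $r$ are counted. Directly from the definition,
\begin{equation}\label{eq:G}
G_w(r')-G_w(r)=\big((w)_{r'}-(w)_r\big)\int_{|y|>r'}b(\theta)K
-\int_{r'<|y|<r}b(\theta)\big(w-(w)_r\big)K\qquad(r'<r).
\end{equation}
In particular,
\begin{equation}\label{eq:Gincr}
|G_w(\lambda r)-G_w(r)|\le Cr^{-2s}O_w(r)\qquad(\tfrac12\le\lambda\le1).
\end{equation}
Given $r_n\to0$ and numbers $N_n\ne0$, we put $\theta_n=\theta(r_n\cdot)$, $b_n=b(\theta_n)$,
$K^{(n)}=r_n^{d+2s}K(r_n\cdot)$ and
\begin{equation}\label{eq:scaled}
W_n=\frac{w(r_n\cdot)-(w)_{r_n}}{N_n},\qquad t_n=\frac{r_n^{2s}G_w(r_n)}{N_n},\qquad
F_n=\frac{r_n^{2s}\big(g_w(r_n\cdot)-(g_w)_{r_n}\big)}{N_n}.
\end{equation}
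For $R\ge1$, a bounded weight $e$ and $x\in B_R$, the local form and the tail are
\begin{align*}
A_n^R(W,\varphi)&:=\frac12\iint_{B_{2R}\times B_{2R}}\sigma(\theta_n(x),\theta_n(y))\,\D W\,\D\varphi\,K_0,\\
T_n^R[e,W](x)&:=\int_{|y|>2R}e(y)\,\D W(x,y)K^{(n)}(x-y)\,dy+\int_{|y|>1}e\,WK^{(n)}\,dy .
\end{align*}
Rescale \eqref{eq:w} and use \eqref{eq:affine}. For each $R$, all large $n$ and all
$\varphi\in H^s(\R^d)$ supported in $B_R$, we obtain
\begin{equation}\label{eq:local}
A_n^R(W_n,\varphi)+\int\Big(T_n^R[\sigma(\theta_n(x),\theta_n),W_n](x)
+t_n(\theta_n-\theta_0)+c_n-F_n\Big)\varphi\,dx=0,
\end{equation}
where
\begin{equation}\label{eq:c}
c_n=\frac{r_n^{2s}}{N_n}\Big(\int_{|y|>r_n}\sigma(\theta_0,\theta)\big((w)_{r_n}-w\big)K\,dy
-(g_w)_{r_n}-m_w\theta_0\Big).
\end{equation}
Equation \eqref{eq:local} is linear in $(W_n,t_n,c_n,F_n)$.

Fix $\beta\in(2s,1+s)$. A sequence $W_n\in H^s_\loc\cap L^\infty$ is \emph{admissible} if
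\[
\int_{B_1}W_n=0,\qquad\frac1{|B_\rho|}\int_{B_\rho}W_n^2\le C\rho^{2\beta}\quad(\rho\ge1),\qquad
r_n^{1+2s}\|W_n\|_\infty\to0 .
\]
Since $w$ is bounded, summation over dyadic radii shows that the sequence in \eqref{eq:scaled} is
admissible if, for some $r_0,c,C>0$,
\begin{equation}\label{eq:adm}
|N_n|\ge c\,r_n^\beta\qquad\text{and}\qquad O_w(\rho r_n)\le C\rho^\beta|N_n|\quad(1\le\rho\le r_0/r_n).
\end{equation}

\begin{lem}\label{lem:blowup}
Let $(W_n)$ be admissible and satisfy \eqref{eq:local} with numbers $t_n,c_n$ and with functions
$F_n$ which are bounded in $L^2_\loc$ and have mean zero on $B_1$.
\begin{itemize}
\item[(a)] For large $n$ we have $|T_n^R[e,W_n]|\le C_R\|e\|_\infty(1+|W_n|)$ on $B_R$, and
\[
[W_n]_{B_R}^2+|c_n|\le C_R\big(1+|t_n|\,\|\theta_n-\theta_0\|_{L^2(B_{4R})}\big).
\]
\item[(b)] Let $(t_n)$ be bounded and $F_n\to0$ in $L^2_\loc$. Then there are $p\in\R^d$ and
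$\mu\in\R$ such that, along a subsequence, $W_n\to p\cdot x$ strongly in $H^s_\loc$, $t_n\to\mu$,
and
\[
T_n^R[b_n,W_n]\to b(\theta_0)\int_{|y|>2R}p\cdot(x-y)K_0(x-y)\,dy\quad\text{in }L^2(B_R).
\]
\item[(c)] Let $(t_n)$ be bounded and $W_n\to0$ in $L^2_\loc$. Then $F_n\rightharpoonup0$ in
$L^2_\loc$ and $c_n\to0$.
\end{itemize}
\end{lem}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

Suppose that the sequence in (b) comes from \eqref{eq:scaled} with $N_n>0$. Since $p\cdot x$ is
odd, \eqref{eq:G} gives, with a dimensional constant $c_d>0$,
\begin{equation}\label{eq:Mlimit}
M_w(\lambda r_n)/N_n\to c_d|p|\lambda+|\mu|\lambda^{2s}\quad\text{locally uniformly in }\lambda>0 .
\end{equation}

\begin{lem}\label{lem:apriori}
Let $\gamma\in(s,1)$. At every Lebesgue point of $\theta$ in $\Omega$ we have, for $0<r\le1$,
\[
M_w(r)\le Cr^\gamma\qquad\text{and}\qquad\int_{B_r}\int_{\R^d}(\D w)^2K\le Cr^d .
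\]
If $m_w=0$, the second constant can be taken of the form $C\|g_w\|_\infty^2$ with $C$ independent
of $g_w$.
\end{lem}
\begin{proof}
If $M_w(r)/r^\gamma$ is unbounded, choose $r_n\to0$ such that this quotient tends to infinity and
attains its maximum over $[r_n,1]$ at $r_n$. With $N_n=M_w(r_n)$, Lemma \ref{lem:blowup}(b)
applies, because $\gamma<2s$. The limit in \eqref{eq:Mlimit} equals $1$ at $\lambda=1$, so it is at
least $2$ at $\lambda=2$. By the choice of $r_n$ it is at most $2^\gamma$ there, a contradiction.

Lemma \ref{lem:blowup}(a) with $N_n=r_n^\gamma$ now gives $[w]_{B_{2r}}^2\le Cr^{d+2\gamma-2s}$.
The points $y$ with $|y|>2r$ contribute at most
$Cr^d\sum_{j\ge1}\min\{(2^jr)^{2\gamma},1\}(2^jr)^{-2s}\le Cr^d$. The last assertion follows from
the uniform boundedness principle on $L^\infty(\Omega)$.
\end{proof}

\section{Existence of optimal interfaces}\label{sec:main}

We define
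\[
\tau_*:=\begin{cases}\frac32-2s&\text{if $d=2$ and the truncation is sharp},\\
1-s&\text{otherwise}.\end{cases}
\]
Thus $\tau_*\le1-s$. In the first case, $\tau_*$ is positive only for $s<3/4$.

\medskip\noindent\textbf{Assumption (P0):} $\kappa>0$, and
$(2s-1)\,\kappa\,\sigma(\alpha,\alpha)<4s\,b(\alpha)^2$ for all $\alpha\in(0,1)$.

\medskip\noindent\textbf{Assumption (P1):} The measurement $\ub$ is rough of some order
$\tau\in(0,\tau_*)$.

\medskip\noindent\textbf{Assumption (P2):} One of the following holds.
\begin{itemize}
\item[(a)] $\sigma_{12}=\sqrt{\sigma_{11}\sigma_{22}}$, and $f_1,f_2$ are constants with
$\sqrt{\sigma_{22}}\,f_1\ne\sqrt{\sigma_{11}}\,f_2$.
\item[(b)] $f$ is rough of some order $\tau'\in(\tau,1-s)$.
\end{itemize}

\begin{ex}
We have $b(\alpha)^2-\kappa\sigma(\alpha,\alpha)=\sigma_{12}^2-\sigma_{11}\sigma_{22}$. Therefore
(P0) holds for every $s$ if
\[
\sqrt{\sigma_{11}\sigma_{22}}\le\sigma_{12}<\tfrac12(\sigma_{11}+\sigma_{22}).
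\]
The experiments with a singular kernel in \cite{SSV} use
$\sigma_{11}:\sigma_{12}:\sigma_{22}=100:10:1$, $f_1=100$ and $f_2=-10$. These values satisfy (P0)
and (P2)(a). (The bonds between material 2 and the interaction domain carry a different constant
there.)
\end{ex}

\begin{theo}[\textbf{Existence without regularization}]\label{th:main}
Let $d\ge2$, $s\in(1/2,1)$, and let (P0), (P1) and (P2) be satisfied. Then every local minimizer of
$J$ on $\Theta$ takes only the values $0$ and $1$, up to a null set. In particular, problem
\eqref{eq:P} has a solution.
\end{theo}

For the rest of this section $\theta$ is a local minimizer. Let $\omega_v$ be the gauge of $\ub$.
In case (P2)(b) let $\omega_u$ be the gauge of $f$. In case (P2)(a) choose any
$\tau'\in(\tau,1-s)$ and let $\omega_u(r)=r^{\tau'}$. We put $\Phi_w(r):=r^{2s}\omega_w(r)$ and fix
$\beta\in(2s+\tau',1+s)$. By Lemma \ref{lem:apriori}, $O_u(x,r)=o(\omega_v(r))$ for a.e.\ $x$. So
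$g_v=u-\ub$ is rough with the gauge $\omega_v$.

As a first step we show that the blow-ups of both states are nontrivial.

\begin{lem}\label{lem:nondeg}
For a.e.\ $x_0\in\Omega$ and $w\in\{u,v\}$ the following holds. For each $\eta>0$ we have
$M_w(r)\ge r^{2s+\eta}$ for small $r$. For every sequence $r_n\to0$, Lemma \ref{lem:blowup}(b)
applies with $N_n=M_w(r_n)$, and every limit satisfies $c_d|p|+|\mu|=1$.
\end{lem}
\begin{proof}
Let $(r_n)$ be a record sequence for $(M_w,\Phi_w)$ and $N_n=M_w(r_n)$. Then \eqref{eq:adm} follows
from \eqref{eq:potter}. Moreover $|t_n|\le1$ and $F_n=O(\Phi_w(r_n)/N_n)\to0$ in $L^2_\loc$. So
Lemma \ref{lem:blowup}(b) applies, and \eqref{eq:Mlimit} gives $c_d|p|+|\mu|=1$ as well as
\eqref{eq:record} with $a'=2s$. By Lemma \ref{lem:record}, it remains to show that $M_w/\Phi_w$ is
unbounded at almost every point.

Suppose that $M_w\le C\Phi_w$ at $x_0$. Discarding a null set, we have $O_w=o(\Phi_w)$ by Lemma
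\ref{lem:density}. Take any $r_n\to0$ and $N_n=\Phi_w(r_n)$. Then $(W_n)$ is admissible, $W_n\to0$
in $L^2_\loc$, and $(t_n)$ and $(F_n)$ are bounded. By Lemma \ref{lem:blowup}(c),
$F_n\rightharpoonup0$. If $g_w$ is rough, this happens only on a null set of points $x_0$.

There remains $w=u$ in case (P2)(a). Take $N_n=r_n^{2s}$. Then $W_n\to0$ and $t_n\to0$, so
$c_n\to0$ by Lemma \ref{lem:blowup}(c). We have $\sigma(\alpha,\alpha')=e(\alpha)e(\alpha')$ and
$b=e'e$, where $e$ is the affine function with $e(0)=\sqrt{\sigma_{22}}$ and
$e(1)=\sqrt{\sigma_{11}}$. Hence \eqref{eq:scaled} and \eqref{eq:c} give
\[
e'c_n-e(\theta_0)t_n=e(\theta_0)m-e'(f+m\theta_0)=\sqrt{\sigma_{22}}\,f_1-\sqrt{\sigma_{11}}\,f_2\ne0,
\]
which is a contradiction.
\end{proof}

Next we use minimality to show that neither state has a slope in the mixture.

\begin{lem}[\textbf{Both states are flat}]\label{lem:flat}
For a.e.\ $x_0$ with $0<\theta(x_0)<1$ we have $G_u(r)G_v(r)>0$ for small $r$, and
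$O_w(r)=o(r^{2s}|G_w(r)|)$ for $w\in\{u,v\}$.
\end{lem}
\begin{proof}
Let $x_0$ be as in Lemma \ref{lem:nondeg} and $r_n\to0$. Let $U_n,V_n$ be the rescalings of $u,v$
with $N_n^w=M_w(r_n)$. Along a subsequence they have limits $(p_u,\mu_u)\ne0$ and
$(p_v,\mu_v)\ne0$ in the sense of Lemma \ref{lem:blowup}(b). It suffices to prove that
$p_u=p_v=0$ and $\mu_u\mu_v>0$. We write $b_0=b(\theta_0)$, $\sigma_0=\sigma(\theta_0,\theta_0)$ and
$\kappa_0=b_0^2/\sigma_0$.

\medskip\noindent\textbf{Step 1: Competitors.}
Let $\varepsilon_0\le\frac12\min\{\theta_0,1-\theta_0\}$ be positive and smaller than the radius of
the neighborhood on which $\theta$ is minimal. For $H\in C_c^\infty(B_R)$ with
$\|H\|_\infty\le\varepsilon_0$, put
\[
H_n=H\chi_{\{|\theta_n-\theta_0|<\varepsilon_0\}},\qquad h_n=H_n(\cdot/r_n),\qquad
\hat u_n=u_{\theta+h_n}-u,\qquad\zeta_n=\hat u_n(r_n\cdot)/N_n^u .
\]
Then $H_n\to H$ in measure and $J(\theta+h_n)\ge J(\theta)$ for large $n$. By \eqref{eq:first},
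$\int h_n\psi=0$. For $w\in\{u,v\}$ with rescaling $W_n$, the functional
$\ell_n^w(\varphi):=r_n^{2s-d}(N_n^w)^{-1}\ell^w_{h_n}(\varphi(\cdot/r_n))$ equals
\begin{align*}
\ell_n^w(\varphi)={}&\int_{B_R}\int_{B_{2R}}H_n(x)\big(b_n(y)+\tfrac\kappa2H_n(y)\big)\D W_n\,\D\varphi\,K_0
+\int H_n\varphi\,\big(t_n+T_n^R[b_n,W_n]\big)\\
&-\int_{B_R}\int_{|y|>2R}H_n(x)b_n(y)\,\D W_n(x,y)\,\varphi(y)K^{(n)} .
\end{align*}
By admissibility and the Sobolev inequality, the shell $\rho<|y|<2\rho$ contributes at most
$C\rho^{\beta-s-d/2}[\varphi]$ to the last integral. The exponent is negative because $\beta<1+s$
and $d\ge2$. So the $\ell_n^w$ are uniformly bounded on $\dot H^s$. Lemma \ref{lem:blowup}(b) shows
that $\ell_n^w(\varphi_n)\to\ell^w(\varphi)$ whenever $\varphi_n\rightharpoonup\varphi$ in
$\dot H^s$, where
\[
\ell^w(\varphi)=\iint H(x)\big(b_0+\tfrac\kappa2H(y)\big)\,p_w\cdot(x-y)\,\D\varphi\,K_0+\mu_w\int H\varphi .
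\]
The inequality $A_{\theta+h_n}(\hat u_n,\hat u_n)\ge c[\hat u_n]^2$ is invariant under rescaling.
Hence $(\zeta_n)$ is bounded in $\dot H^s$. Let $\mathcal A_H\colon\dot H^s\to(\dot H^s)^*$ be the
operator of the form
$\frac12\iint\sigma(\theta_0+H(x),\theta_0+H(y))\D\zeta\,\D\varphi\,K_0$. Testing the equation for
$\zeta_n$ with $\varphi\in C_c^\infty$ and passing to the limit, we find
$\zeta_n\rightharpoonup-\mathcal A_H^{-1}\ell^u$.

\medskip\noindent\textbf{Step 2: The limit inequality.}
We first show that the last term in \eqref{eq:expand} is negligible. By Step 1 and Lemma
\ref{lem:apriori}, $[\hat u_n]^2\le C(N_n^u)^2r_n^{d-2s}\le Cr_n^d$. Let $z_n\in\V$ solve
$A_\theta(z_n,\varphi)=\int\operatorname{sign}(\hat u_n)\varphi$. Then
\[
\|\hat u_n\|_{L^1}=A_\theta(\hat u_n,z_n)=m\int h_nz_n-(A_{\theta+h_n}-A_\theta)(u+\hat u_n,z_n).
\]
The kernel of the last form vanishes unless $x$ or $y$ lies in $B_{Rr_n}$. The Cauchy--Schwarz
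inequality and Lemma \ref{lem:apriori}, applied to $u$ and to $z_n$, give
$\|\hat u_n\|_{L^1}\le Cr_n^d$. Nash's inequality
$\|\hat u\|_{L^2}^{2+4s/d}\le C[\hat u]^2\|\hat u\|_{L^1}^{4s/d}$ now yields
\[
\frac{\|\hat u_n\|_{L^2}^2}{N_n^uN_n^vr_n^{d-2s}}\le C\,(N_n^u)^{\frac{d-2s}{d+2s}}\,\frac{r_n^{2s}}{N_n^v}\to0,
\]
since $N_n^u\le Cr_n^s$ and $N_n^v\ge r_n^{2s+\eta}$ for every $\eta>0$ and large $n$. We divide
\eqref{eq:expand} by $N_n^uN_n^vr_n^{d-2s}$ and obtain in the limit
\begin{equation}\label{eq:I}
I(H):=\ell^v(\mathcal A_H^{-1}\ell^u)
-\frac\kappa2\iint H(x)H(y)\,\big(p_u\cdot(x-y)\big)\big(p_v\cdot(x-y)\big)K_0\ \ge\ 0
\end{equation}
for all $H\in C_c^\infty(\R^d)$ with $\|H\|_\infty\le\varepsilon_0$.

The expression $I(H)$ is bilinear and symmetric in the two pairs $(p_w,\mu_w)$. Replacing $H$ by
$H(\cdot/\lambda)$ has the same effect as replacing both pairs by
$(\lambda p_w,\lambda^{2s}\mu_w)$, up to a positive factor. Normalize each pair and let
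$\lambda\to0$. Since $2s>1$, inequality \eqref{eq:I} remains true if each pair with $p_w\ne0$ is
replaced by $(p_w,0)$. We make this replacement in the next two steps.

\medskip\noindent\textbf{Step 3: The second variation excludes two slopes.}
Let $L\varphi=\mathrm{p.v.}\int\D\varphi\,K_0\,dy$. Its symbol is
$a(\xi)=\int(1-\cos\xi\cdot z)K_0(z)\,dz=C_0|\xi|^{2s}$. The operator
$\Lambda_p\varphi=\int p\cdot(x-y)\,\D\varphi\,K_0\,dy$ is skew-symmetric with symbol
$i\,p\cdot\nabla a(\xi)$, and the Fourier transform of $(p\cdot z)(q\cdot z)K_0(z)$ is
$p\cdot\nabla^2a(\xi)q$. In this notation,
\begin{equation}\label{eq:ell}
\ell^w=\mu_wH-b_0\Lambda_{p_w}H-\kappa H\Lambda_{p_w}H,\qquad
\mathcal A_{\varepsilon H}=\sigma_0L+\varepsilon b_0\mathcal B_H+O(\varepsilon^2),
\end{equation}
where
\[
\mathcal B_H(\zeta,\varphi)=\iint H(x)\D\zeta\,\D\varphi\,K_0=\int H(\zeta L\varphi+\varphi L\zeta)-\int\zeta\varphi\,LH .
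\]
Suppose that $p_u\ne0$ and $p_v\ne0$. Then $I(\varepsilon H)=\varepsilon^2I_2(H)+O(\varepsilon^3)$.
With $\hat\xi=\xi/|\xi|$ and $\kappa_1=(2-2s)\kappa+4s\kappa_0$, the quadratic form $I_2$ has the
symbol
\[
\kappa_0\frac{(p_u\cdot\nabla a)(p_v\cdot\nabla a)}{a}-\frac\kappa2\,p_u\cdot\nabla^2a\,p_v
=sC_0|\xi|^{2s-2}\Big(\kappa_1(p_u\cdot\hat\xi)(p_v\cdot\hat\xi)-\kappa\,p_u\cdot p_v\Big).
\]
As $d\ge2$, the minimum of the bracket over the unit sphere is
$(\frac{\kappa_1}2-\kappa)\,p_u\cdot p_v-\frac{\kappa_1}2|p_u||p_v|$. Assumption (P0) says that
$0<\kappa<\kappa_1$, so this minimum is negative. Take a real Schwartz function whose Fourier
transform is supported where the symbol is negative, and approximate it by $H\in C_c^\infty$. Then
$I_2(H)<0$, which contradicts \eqref{eq:I}.

\medskip\noindent\textbf{Step 4: The third variation excludes one slope.}
By symmetry it suffices to consider the pairs $(0,\mu)$ and $(p,0)$ with $\mu\ne0$ and $p\ne0$.
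The quadratic term of $I(\varepsilon H)$ is a multiple of $\int\Lambda_pH\,L^{-1}H=0$. From
\eqref{eq:ell} and the Neumann series for $\mathcal A_{\varepsilon H}^{-1}$ we get
$I(\varepsilon H)=\varepsilon^3\mu\sigma_0^{-1}I_3(H)+O(\varepsilon^4)$, where
\begin{align*}
I_3(H)&=\kappa_0\,\mathcal B_H(L^{-1}\Lambda_pH,L^{-1}H)-\kappa\int H\,\Lambda_pH\,L^{-1}H\\
&=\kappa_0\int(L^{-1}\Lambda_pH)\big(H^2-LH\,L^{-1}H\big)+(\kappa_0-\kappa)\int H\,\Lambda_pH\,L^{-1}H .
\end{align*}
Since $\varepsilon$ may have either sign, $I_3$ vanishes on $C_c^\infty$, and so does the
associated symmetric trilinear form. Up to a nonzero factor, the symbol of this form on
$\{\xi_1+\xi_2+\xi_3=0\}$ is
\[
\Sigma=\sum_{j=1}^3p\cdot\nabla a(\xi_j)\Big[\frac{\kappa_0}{a_j}\Big(2-\frac{a_k}{a_l}-\frac{a_l}{a_k}\Big)
+(\kappa_0-\kappa)\Big(\frac1{a_k}+\frac1{a_l}\Big)\Big],
\]
where $a_j=a(\xi_j)$ and $\{j,k,l\}=\{1,2,3\}$. Insert Laplacians of test functions. The resulting
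form has the symbol $|\xi_1|^2|\xi_2|^2|\xi_3|^2\Sigma$, up to sign, which is continuous and of
polynomial growth. By density the form vanishes on the Schwartz space, so $\Sigma=0$ wherever all
$\xi_j\ne0$. Now take $|\xi_2|=|\xi_3|=1$ and $\xi_1=\rho\,p/|p|$ with $0<\rho<2$, which is
possible as $d\ge2$. Then
\[
\Sigma=2s|p|\big(\kappa\rho^{1-2s}+2(\kappa_0-\kappa)\rho^{2s-1}+(\kappa-3\kappa_0)\rho+\kappa_0\rho^{1+2s}\big),
\]
and this tends to $+\infty$ as $\rho\to0$, a contradiction.

\medskip
Hence $p_u=p_v=0$. Then $I(H)=\mu_u\mu_v\langle H,\mathcal A_H^{-1}H\rangle$, and \eqref{eq:I}
gives $\mu_u\mu_v>0$.
\end{proof}

In the remaining case $I$ is positive, so these competitors give no further information. Equation
\eqref{eq:local} alone does not give better decay either, because the term
$t_n(\theta_n-\theta_0)$ may be large. The next lemma controls this term by means of
\eqref{eq:first}.

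\begin{lem}[\textbf{Improved flatness}]\label{lem:improve}
For a.e.\ $x_0$ with $0<\theta(x_0)<1$, the functions $G_u$ and $G_v$ have finite nonzero limits as
$r\to0$, and $O_u(r)+O_v(r)=O(\Phi_v(r))$.
\end{lem}
\begin{proof}
\textbf{Step 1: Choice of the point.}
Fix $\beta_0\in(2s+\tau,2s+\tau_*)$. For smooth truncation, $K_1\in W^{2,1}(\R^d)$. For sharp
truncation, $K_1$ is the sum of such a function and a $C_c^\infty$ multiple of $\chi_{B_\delta}$,
whose Fourier transform is $O(|\xi|^{-(d+1)/2})$. In all cases, convolution with $K_1$ maps $L^2$
into $H^{\beta_0}$. Let $E$ be one of the four functions $K_1*(b(\theta)z)$ with
$z\in\{1,u,v,uv\}$. Each $b(\theta)z$ is a constant plus an $L^2$ function, so
$\nabla E\in H^{\beta_0-1}$. By Fubini's theorem,
\[
\int|\nabla E(x)-\nabla E(x_0)|^2|x-x_0|^{-d-2(\beta_0-1)}\,dx<\infty\quad\text{for a.e. }x_0 .
\]
We take such a point $x_0=0$ at which Lemma \ref{lem:flat} also holds. Poincar\'e's inequality
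gives
\begin{equation}\label{eq:edge}
E(r\,\cdot)=\text{an affine function}+O(r^{\beta_0})\quad\text{in }H^1(B_R).
\end{equation}
By Lemma \ref{lem:flat} and \eqref{eq:Gincr}, $|G_u|$ and $|G_v|$ are gauges of index $0$ on some
interval $(0,r_0]$. We put
\[
M(r):=\frac{O_u(r)}{|G_u(r)|}+\frac{O_v(r)}{|G_v(r)|}=o(r^{2s}),\qquad\Phi(r):=\frac{\Phi_v(r)}{|G_v(r)|}.
\]
The gauge $\Phi$ has index $2s+\tau$. Our aim is to show that $M/\Phi$ is bounded.

\medskip\noindent\textbf{Step 2: Sum and difference of the states.}
Let $(r_n)$ be a record sequence for $(M,\Phi)$. Let $U_n,V_n$ be the rescalings of $u,v$ with
$N_n^w=G_w(r_n)M(r_n)$. By \eqref{eq:potter} both are admissible. In both equations
\eqref{eq:local} we have $F_n\to0$, where for $u$ we use $\tau'>\tau$. Both equations contain the
same number
\[
t_n=r_n^{2s}/M(r_n)\to+\infty .
\]
Hence $Z_n=U_n-V_n$ satisfies \eqref{eq:local} with $0$ in place of $t_n$. By Lemma
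\ref{lem:blowup}(b), a subsequence converges in $H^s_\loc$ to a linear function. We claim that a
subsequence of $Y_n=U_n+V_n$ converges in $L^2_\loc$ to a linear function as well.

Fix $R\ge1$. The sequence $Y_n$ satisfies \eqref{eq:local} with $2t_n$ in place of $t_n$ and with
some constants $c_n$. Lemma \ref{lem:blowup}(a) gives $[Y_n]_{B_{2R}}^2+|c_n|=o(t_n)$. Thus
$\alpha_n:=\theta_0-c_n/(2t_n)$ tends to $\theta_0\in(0,1)$, and for $\varphi$ supported in $B_R$,
\begin{equation}\label{eq:Y}
A_n^R(Y_n,\varphi)=-2t_n\int(\theta_n-\alpha_n)\varphi+O(\|\varphi\|_{L^2}).
\end{equation}

\medskip\noindent\textbf{Step 3: The rescaled optimality condition.}
Let $\psi_n=r_n^{2s}\psi(r_n\cdot)/(N_n^uN_n^v)$. This is a positive multiple of $\psi(r_n\cdot)$,
because $G_uG_v>0$. For $x\in B_R$ put
\[
\Gamma_n(W,W')(x)=\int_{B_{2R}}b_n(y)\D W\,\D W'K_0\,dy,\qquad
\Pi_n(x)=\int_{|y|>2R}b_nU_nV_n\,K^{(n)}(x-y)\,dy .
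\]
Expanding $\D U_n\D V_n$ for $|y|>2R$, we find on $B_R$
\begin{align*}
\psi_n={}&\Gamma_n(U_n,V_n)+U_n\big(t_n+T_n^R[b_n,V_n]\big)+V_n\big(t_n+T_n^R[b_n,U_n]\big)\\
&-U_nV_n\int_{|y|>2R}b_nK^{(n)}(\cdot-y)\,dy+\Pi_n+\text{a constant}.
\end{align*}
We have $4\Gamma_n(U_n,V_n)=\Gamma_n(Y_n,Y_n)-\Gamma_n(Z_n,Z_n)$, and the last term is bounded in
$L^1(B_R)$. With the bound on the tails from Lemma \ref{lem:blowup}(a), this gives
\begin{equation}\label{eq:psi}
4\psi_n=\Gamma_n(Y_n,Y_n)+4t_n(Y_n+S_n)+O(1)\quad\text{in }L^1(B_R),
\end{equation}
where $S_n$ is $\Pi_n/t_n$ plus a constant.

We split $\Pi_n$ according to $K=K_0-K_1$. The part with $K_0$ has uniformly bounded second
derivatives on $B_R$, since $2\beta<2+2s$. The part with $K_1$, divided by $t_n$, is
\[
-\frac{1}{G_u(r_n)G_v(r_n)M(r_n)}\,\Big(K_1*\big(b(\theta)(u-(u)_{r_n})(v-(v)_{r_n})\big)\Big)(r_n\cdot).
\]
The prefactor is $o(r_n^{-\beta_0})$, as $M(r_n)\ge\Phi(r_n)$ for large $n$. By \eqref{eq:edge}
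there are affine functions $l_n$ with $S_n-l_n\to0$ in $H^1(B_R)$.

On the set $B_R\cap\{0<\theta_n<1\}$ we have $\psi_n=0$. Dividing \eqref{eq:psi} by $t_n$, we see
that the $L^1$ norm of $Y_n+l_n$ on this set tends to zero. The measure of the set tends to
$|B_R|$, and $(Y_n)$ is bounded in $L^2(B_R)$. Hence $(l_n)$ is bounded. So $(S_n)$ is bounded in
$H^1(B_R)$, and a subsequence of $(Y_n)$ converges in measure on $B_R$ to an affine function.

\medskip\noindent\textbf{Step 4: The energy estimate.}
Take $\phi,\tilde\phi\in C_c^\infty(B_R)$ with $\phi=1$ on $B_{R/2}$ and $\tilde\phi=1$ on
$\operatorname{supp}\phi$. Put
\[
X_n=Y_n+\tilde\phi S_n,\qquad\mathcal E_n=\iint_{B_{2R}\times B_{2R}}\phi(x)^2(\D Y_n)^2K_0 .
\]
We test \eqref{eq:Y} with $\phi^2X_n$. By \eqref{eq:first} we have $(\theta_n-\alpha_n)\psi_n\ge0$,
so \eqref{eq:psi} gives
\begin{equation}\label{eq:upper}
A_n^R(Y_n,\phi^2X_n)=-2t_n\int\phi^2(\theta_n-\alpha_n)X_n+O(1)
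\le\frac12\int\phi^2(\theta_n-\alpha_n)\Gamma_n(Y_n,Y_n)+C .
\end{equation}
On the other hand,
\[
\D(\phi^2X)=\tfrac12\big(\phi(x)^2+\phi(y)^2\big)\D X+\tfrac12\big(X(x)+X(y)\big)\big(\phi(x)+\phi(y)\big)\D\phi .
\]
Since $[\tilde\phi S_n]$ and $\|X_n\|_{L^2(B_{2R})}$ are bounded, it follows that
\begin{equation}\label{eq:lower}
A_n^R(Y_n,\phi^2X_n)\ge\frac12\iint_{B_{2R}\times B_{2R}}\phi(x)^2\sigma(\theta_n(x),\theta_n(y))(\D Y_n)^2K_0-C\mathcal E_n^{1/2}.
\end{equation}
By \eqref{eq:affine}, the difference of the weights in \eqref{eq:lower} and \eqref{eq:upper} is
\[
\sigma(\theta_n(x),\theta_n(y))-(\theta_n(x)-\alpha_n)b_n(y)=\sigma(\alpha_n,\theta_n(y))\ge\min\sigma_{ij}>0 .
\]
Therefore $\mathcal E_n\le C(1+\mathcal E_n^{1/2})$. So $(Y_n)$ is bounded in $H^s(B_{R/2})$ and
precompact in $L^2(B_{R/2})$. Together with Step 3, a diagonal argument in $R$ and
$\int_{B_1}Y_n=0$, this proves the claim of Step 2.

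\medskip\noindent\textbf{Step 5: Conclusion.}
Every record sequence thus has a subsequence along which $U_n$ and $V_n$ converge in $L^2_\loc$ to
linear functions. Hence $M(\lambda r_n)/M(r_n)\to\lambda$ uniformly for $\lambda\in[\frac12,1]$,
which gives \eqref{eq:record} with $a'=1$. If $M/\Phi$ were unbounded, Lemma \ref{lem:record} would
give $M(r)\ge r^{1+\eta}$ for every $\eta>0$ and small $r$. This contradicts $M(r)=o(r^{2s})$. So
$M\le C\Phi$. Now \eqref{eq:Gincr} yields $|G_w(\lambda r)/G_w(r)-1|\le Cr^{\tau/2}$ for
$\lambda\in[\frac12,1]$. This is summable over dyadic radii, so $G_w$ has a finite nonzero limit.
The bound $M\le C\Phi$ then becomes $O_u+O_v\le C\Phi_v$.
\end{proof}

We can now compare the flatness of the states with the roughness of the measurement.

\begin{proof}[Proof of Theorem \ref{th:main}]
By Lemmas \ref{lem:improve} and \ref{lem:density}, at almost every point of $\{0<\theta<1\}$ the
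functions $G_u,G_v$ have nonzero limits and $O_u+O_v=o(\Phi_v)$. At such a point, take any
$r_n\to0$ and rescale $u,v$ with $N_n^w=G_w(r_n)\Phi_v(r_n)$. The sequences $U_n,V_n$ are
admissible and tend to zero in $L^2_\loc$. Their equations \eqref{eq:local} contain the same number
$t_n=1/\omega_v(r_n)$. So $U_n-V_n$ satisfies \eqref{eq:local} with $0$ in place of $t_n$ and with
\[
F_n=\frac{f(r_n\cdot)-(f)_{r_n}}{G_u(r_n)\,\omega_v(r_n)}-\frac{g_v(r_n\cdot)-(g_v)_{r_n}}{G_v(r_n)\,\omega_v(r_n)} .
\]
At almost every point the second quotient is bounded in $L^2_\loc$, and the first tends to zero
because $\tau'>\tau$. By Lemma \ref{lem:blowup}(c), the second quotient tends weakly to zero. The
sequence $(r_n)$ was arbitrary and $g_v$ is rough with the gauge $\omega_v$, so this is possible
only on a null set. Hence $\{0<\theta<1\}$ is a null set. The existence of a solution of
\eqref{eq:P} follows from Lemma \ref{lem:relax}.
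\end{proof}

\section{Random and generic data}\label{sec:generic}

We first verify (P1) for a standard noise model.

\begin{ex}[Gaussian noise]\label{ex:gauss}
Let $\mathcal X$ be a continuous fractional Brownian field on $\R^d$ with Hurst index
$\tau\in(0,1)$. We show that $\mathcal X$ is almost surely rough of order $\tau$, with the gauge
$\omega(r)=r^\tau(\log\log(9/r))^{1/2}$. By Fubini's theorem it suffices to consider a fixed $x$.

The variables $2^{j\tau}\sup_{|y|\le2^{-j}}|\mathcal X(x+y)-\mathcal X(x)|$ are identically
distributed with Gaussian tails. By the Borel--Cantelli lemma they are almost surely
$O(\sqrt{\log j})$, which is the upper bound. Next let $0\ne\varphi\in C_c^\infty(B_1)$ have mean
zero. The variables $y_j=2^{j\tau}\int\varphi(y)\mathcal X(x+2^{-j}y)\,dy$ form a centered
stationary Gaussian sequence with positive variance and
\[
\mathbb E(y_0y_j)=C\,2^{j\tau}\int\hat\varphi(\xi)\overline{\hat\varphi(2^{-j}\xi)}\,|\xi|^{-d-2\tau}d\xi=O(2^{-j(1-\tau)}).
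\]
For such a sequence with covariances $o(1/\log j)$, Berman's theorem \cite{Berman} shows that
$\max_{j\le n}y_j/\sqrt{2\log n}$ converges in probability to the standard deviation. Hence
$\limsup_j|y_j|/\sqrt{\log j}>0$ almost surely, which is the second condition.

Now let $u^\dagger$ be the state of any set or density for a bounded forcing. By Lemma
\ref{lem:apriori}, $O_{u^\dagger}(x,r)=o(\omega(r))$ a.e. So if $\tau<\tau_*$, then almost surely
the measurement $\ub=u^\dagger+\varepsilon\mathcal X$ satisfies (P1) for every $\varepsilon\ne0$.
Under (P0) and (P2)(a), problem \eqref{eq:P} is therefore almost surely solvable. Under (P0) alone
the same holds if $f$ is a Lipschitz function plus a nonzero multiple of a fractional Brownian
field with Hurst index in $(\tau,1-s)$.
\end{ex}

For fixed $m$, let $\mathcal S$ be the set of pairs $(f,\ub)\in L^2(\Omega)^2$ for which every
minimizer of $J$ on $\Theta$ is the indicator of a set.

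\begin{theo}[\textbf{Generic solvability}]\label{th:generic}
Let $d\ge2$ and $s\in(1/2,1)$, with $s<3/4$ if $d=2$ and the truncation is sharp, and let (P0) be
satisfied.
\begin{itemize}
\item[(a)] $\mathcal S$ is a dense $G_\delta$ subset of $L^2(\Omega)^2$. If (P2)(a) holds, then
$\{\ub:(f,\ub)\in\mathcal S\}$ is a dense $G_\delta$ subset of $L^2(\Omega)$.
\item[(b)] Let $(f,\ub)\in\mathcal S$. Then \eqref{eq:P} has a solution. Moreover, let
$\ub_n\to\ub$ in $L^2(\Omega)$ and $0\le\nu_n\to0$, and let $E_n\subset\Omega$ minimize
\[
E\mapsto\tfrac12\|u_{\chi_E}-\ub_n\|_{L^2(\Omega)}^2+\nu_n\operatorname{Per}(E)
\]
up to an error tending to zero, where the last term is omitted if $\nu_n=0$. Then a subsequence of
$(\chi_{E_n})$ converges in $L^1(\Omega)$ to the indicator of a solution of \eqref{eq:P}.
\end{itemize}
\end{theo}
\begin{proof}
(a) Let $\mathcal F_j$ be the set of pairs for which some minimizer satisfies
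$\int\theta(1-\theta)\ge1/j$. By Lemma \ref{lem:relax}, weak-$*$ limits of minimizers for
convergent data are minimizers. The concave functional $\int\theta(1-\theta)$ is weak-$*$ upper
semicontinuous. So $\mathcal F_j$ is closed, and $\mathcal S$ is the complement of
$\bigcup_j\mathcal F_j$. Rough functions of any given order are dense in $L^2(\Omega)$: add a small
multiple of a sample from Example \ref{ex:gauss} to a smooth function. Both density statements now
follow from Theorem \ref{th:main}.

(b) Existence follows from Lemma \ref{lem:relax}. Let $\theta$ be the weak-$*$ limit of a
subsequence of $(\chi_{E_n})$. By the same lemma, $J(\theta)\le J(\chi_E)$ for every
$E\subset\Omega$ of finite perimeter, so $\theta$ minimizes $J$ on $\Theta$. Hence $\theta$ is an
indicator, and $\|\chi_{E_n}-\theta\|_{L^1}=\int_\Omega(\chi_{E_n}-\theta)(1-2\theta)\to0$ along
the subsequence.
\end{proof}

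If $\ub$ is the state of a density which is not an indicator, then this density is a minimizer, and
$(f,\ub)\notin\mathcal S$. The last example shows that existence itself can fail.

\begin{ex}[Nonexistence for a smooth measurement]\label{ex:non}
Assume (P0), which implies $b(0)\ne0$. Let $\ub\in C_c^\infty(\Omega)$ be constant on a small ball
$B$ with center $x_c$. The function $P(x)=\int\D\ub(x,y)K(x-y)\,dy$ is continuous on $B$, and we
choose $\ub$ such that $b(0)P(x_c)\ne m$. Let $\theta\in\Theta$ have compact support in $B$ and
take three different constant values on three sectors with vertex $x_c$. Define $f$ by requiring
$u_\theta=\ub$. Since $\ub$ is smooth and constant near the support of $\theta$, the function $f$
is bounded, and
\[
f=\sigma_{22}P+\theta\,\big(b(0)P-m\big)\quad\text{on }B .
\]
So $f$ has three different limits at $x_c$ along the three sectors. By Lemma \ref{lem:relax} the
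infimum in \eqref{eq:P} is zero. If it were attained by $E$, then a.e.\ on $B$ the function $f$
would coincide with one of the two continuous functions
\[
x\mapsto\int\sigma(\alpha,\chi_E(y))\,\D\ub(x,y)K(x-y)\,dy-m\alpha,\qquad\alpha\in\{0,1\}.
\]
This is impossible, so \eqref{eq:P} has no solution.
\end{ex}

\section{Concluding remarks and future work}

Under (P0)--(P2), the best fit among all mixtures of the two materials is a sharp configuration,
so the perimeter is not needed for existence. Since Theorem \ref{th:main} covers local minimizers,
a method which finds a local minimizer on the convex set $\Theta$ yields an interface without
penalizing intermediate densities. The optimal sets are only known to be measurable. We prove
neither their regularity nor their uniqueness, and the perimeter may still be needed to obtain the
smooth shapes on which the algorithm of \cite{SSV} works.

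Our results do not cover $s\le1/2$ or integrable kernels. The proof uses throughout that a slope,
of size $r$, dominates the response $r^{2s}$ to an exchange of materials. Sharp truncation in the
plane with $s\ge3/4$ also remains open. There the only missing ingredient is the expansion
\eqref{eq:edge} with an exponent larger than $2s$.

\appendix
\section{Proof of Lemma \ref{lem:blowup}}\label{app}

\textbf{The tail.}
For $x\in B_R$ we write
\begin{align*}
T_n^R[e,W](x)={}&W(x)\int_{|y|>2R}e\,K^{(n)}(x-y)\,dy+\int_{1<|y|<2R}e\,WK^{(n)}\,dy\\
&-\int_{|y|>2R}e\,W\big(K^{(n)}(x-y)-K^{(n)}(y)\big)\,dy .
\end{align*}
The function $K_1$ is integrable, has bounded variation and vanishes near the origin. So for large
$n$, replacing $K^{(n)}$ by $K_0$ changes this expression by at most
$C_R\|e\|_\infty(r_n^{2s}|W(x)|+r_n^{1+2s}\|W\|_\infty)$. Moreover
$|K_0(x-y)-K_0(y)|\le C_R|y|^{-d-2s-1}$ for $|y|>2R$, and $\beta<1+2s$. This proves the first bound
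in (a). It also shows that the last integral, with $K_0$, converges at infinity uniformly in $n$.

Let $T^R[W]$ denote the expression above with $K_0$ and $e=1$. Suppose that $W_n\to W$ in
$L^2_\loc$ and that uniformly bounded weights $e_n$ converge in $L^1_\loc$ to a constant $e$. Then
\begin{equation}\label{eq:Tconv}
T_n^R[e_n,W_n]\to e\,T^R[W]\quad\text{in }L^2(B_R).
\end{equation}

\medskip\noindent\textbf{The energy bound.}
Let $\phi\in C_c^\infty(B_{2R})$ equal $1$ on $B_R$. Subtract a constant from $W_n$ to obtain
$\tilde W_n$ with $\int\phi^2\tilde W_n=0$. These constants are bounded. We test \eqref{eq:local},
for the radius $2R$, with $\phi^2\tilde W_n$. The term with $c_n$ vanishes, and
\[
\D\tilde W_n\,\D(\phi^2\tilde W_n)=\big(\D(\phi\tilde W_n)\big)^2-\tilde W_n(x)\tilde W_n(y)(\D\phi)^2 .
\]
As $(\tilde W_n)$ is bounded in $L^2(B_{4R})$, this gives the bound for $[W_n]^2_{B_R}$ in (a).
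Testing \eqref{eq:local} with a fixed function in $C_c^\infty(B_1)$ of integral one gives the bound
for $c_n$.

\medskip\noindent\textbf{The limit equation.}
Let $(t_n)$ be bounded. Then $t_n(\theta_n-\theta_0)\to0$ in $L^2_\loc$. By (a), along a
subsequence $W_n\to W$ weakly in $H^s_\loc$ and strongly in $L^2_\loc$, $F_n\rightharpoonup F$,
$t_n\to\mu$ and $c_n\to c$. By \eqref{eq:affine} and \eqref{eq:Tconv} we obtain, for
$\varphi\in C_c^\infty(B_R)$,
\begin{equation}\label{eq:limit}
\sigma(\theta_0,\theta_0)\Big(\frac12\iint_{B_{2R}\times B_{2R}}\D W\,\D\varphi\,K_0+\int T^R[W]\varphi\Big)=\int(F-c)\varphi .
\end{equation}
If $W=0$, then $F=c$. Since $F$ has mean zero on $B_1$, both vanish. This applies to every
subsequence and proves (c).

\medskip\noindent\textbf{Proof of (b).}
Now $F=0$. If $\int\varphi=0$, the bracket in \eqref{eq:limit} equals $\int W\,L\varphi$, where $L$
has the symbol $C_0|\xi|^{2s}$. Thus $\int W\,L\partial_j\varphi=0$ for all $\varphi\in C_c^\infty$
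and all $j$. We have $|L\partial_j\varphi(x)|\le C_\varphi(1+|x|)^{-d-2s-1}$, where $C_\varphi$ is a
Schwartz seminorm of $\varphi$. By the growth of $W$, the identity extends to the Schwartz space.
Hence the Fourier transform of $W$ is supported at the origin, and $W$ is a polynomial. As
$\beta<2$ and $\int_{B_1}W=0$, we get $W=p\cdot x$. The convergence of the tails follows from
\eqref{eq:Tconv}, because $\int_{|y|>1}p\cdot y\,K_0(y)\,dy$ converges absolutely and vanishes.

Finally, test \eqref{eq:local} with $\varphi_n=\phi^2(W_n-W)$, where $\phi\in C_c^\infty(B_R)$.
Since $\varphi_n\to0$ in $L^2$, we get $A_n^R(W_n,\varphi_n)\to0$. Since
$\varphi_n\rightharpoonup0$ in $H^s$ and the coefficients converge boundedly in measure, also
$A_n^R(W,\varphi_n)\to0$. The pointwise identity used for the energy bound, applied to $W_n-W$, now
gives $[\phi(W_n-W)]_{B_{2R}}\to0$. \qed

\end{document}
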